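# How Many Answers May a Teacher Withhold from a Query Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning from a reliable equivalence oracle and a membership oracle that decides for itself which queries to answer. Its decisions may be adversarial and adaptive, and a refusal is final. We first show that a projection-closed class with polynomial query complexity can be learned from polynomially many *answers*, however many queries are refused. This learner is not time-efficient, and its hypotheses grow with the number of refusals. Our main result concerns time-efficient learning. Given a bound on the number of states, deterministic finite automata can be learned in deterministic polynomial time from every oracle that answers at least $Q^{1/2+\varepsilon}$ of the first $Q$ queries, for a constant $\varepsilon>0$ and all $Q$ beyond a polynomial threshold. In particular, an adversary may withhold all but an inverse-polynomial fraction of the answers. The hypotheses are deterministic automata of polynomial size. With hypotheses from outside the class, the result extends to all Boolean functions of polynomial Hankel rank over the reals, which include decision trees and unambiguous automata.

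## 1 Introduction

A learner that poses membership queries must expect some of them to remain unanswered. In the model of Angluin and Slonim [4], each new query is left unanswered with probability $p$, and repeating it does not help. Simon [17] asked how many missing answers a query learner can tolerate. He showed that a learner with $m$ membership queries can be made robust at the price of a factor $(1+p)^m$, and that this is essentially optimal for general classes. Feldman and Shah [11] proved a cryptographic separation in the same spirit. For monotone DNF formulas, on the other hand, Bshouty and Eiron [9] showed that $p$ may be as large as $1-1/\mathrm{poly}$.

Positive results for large $p$ rely on the coin flips being blind: an important question is as likely to be answered as a pointless one. A real teacher may well do the opposite and remain silent on precisely the questions that matter. We therefore consider Simon's question for a teacher who *selects* the queries that he answers.

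*Example 1.* Deterministic finite automata (DFAs) are polynomially learnable with equivalence and membership queries [1], but not with equivalence queries alone [2]. Bshouty and Owshanko [10] gave a learner for randomly missing answers. Ron and Rubinfeld [16] treated random persistent errors under the uniform distribution. For adversarial faults, Angluin, Kriķis, Sloan and Turán [3] gave a DFA learner whose run-time is polynomial in the total length of the faulty strings, and Bisht, Bshouty and Khoury [8] obtained such a result for all efficiently learnable projection-closed classes. Their bounds allow for many further queries per fault. They give no guarantee when further queries entitle the oracle to further faults, for instance when it may refuse one query in a hundred.

To withstand such an oracle, we construct learners whose number of *answered* queries is sublinear in the number $k$ of unanswered ones. The model is defined in Section 2. The results are then presented in three steps.

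In Section 3, we disregard run-time. We show that a projection-closed class $C$ that is learnable with $m$ queries can be learned from at most $m\ln|C|$ answers, for every $k$. The proof combines the certificate method [12, 14] with the splitting of the domain used in [8].

In Section 4, we prepare the efficient learner. We show how to recover most of the diagonal of a low-rank Boolean $t\times t$ matrix from about $t$ answers, even if the oracle may refuse a number of entries proportional to $t^2$. The method forces the answered positions to form an expander, whatever the oracle selects.

In Section 5, we prove the main result. DFAs with a given bound on the number of states can be learned in time polynomial in $k$ and the usual parameters from only $\mathrm{poly}\cdot\sqrt{k}\log k$ answers. Hence an oracle that answers $Q^{1/2+\varepsilon}$ of every first $Q$ queries cannot keep the learner from succeeding in polynomial time. It may even lie in a sublinear number of its answers. The same holds for decision trees, disjoint DNF formulas and unambiguous automata if arbitrary efficiently evaluable hypotheses are admitted.

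In both theorems the hypotheses may be polynomially larger than the target, and their size depends on the number of faults. This is more liberal than the convention of [17], where hypotheses must lie in the target class itself. We do not prove that the exponent $1/2$ is optimal, and we have not optimized the polynomials, whose degrees are large.

## 2 The Learning Model

The learner has to identify a *target concept* $f_*:X\to\{0,1\}$ from a known class $C$. It may use two types of queries.

**Equivalence Queries (EQs)** The learner presents a hypothesis $h:X\to\{0,1\}$. The oracle returns YES if $h\equiv f_*$, and otherwise a counterexample $x$ of its choice with $h(x)\ne f_*(x)$. This oracle is always reliable, so a counterexample reveals $f_*(x)$. Each theorem specifies the admissible hypotheses.

**Selective Membership Queries (SMQs)** The learner presents a point $x\in X$. The oracle returns a bit or the symbol $*$ (no answer). Its choice may depend on the target, the learner's program and the entire history. The oracle is *persistent*: it gives the same reply whenever $x$ is presented again.

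The learner succeeds when it receives YES. We assume that it stores all replies and never presents a point twice. At any moment of a run, we write

- $Q$ for the number of SMQs issued so far,
- $k$ for the number of those left unanswered,
- $A=Q-k$ for the number of answered ones, and
- $\ell$ for the number of answers that are false.

The oracle is *truthful* if $\ell=0$ throughout. The *$p$-fallible* oracle of [4, 17] is the truthful oracle that refuses each query independently with probability $p$. Our learners are not given bounds on $k$ or $\ell$.

For a finite alphabet $\Sigma$, the *rank* of $f:\Sigma^*\to\{0,1\}$ is the rank over the reals of its Hankel matrix $(f(xy))_{x,y\in\Sigma^*}$. A function computed by a DFA with $r$ states has rank at most $r$, since this matrix has at most $r$ distinct rows. The empty string is denoted by $\lambda$, and $\log$ is the binary logarithm.

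## 3 Coping with Many Missing Answers

In this section $X=\{0,1\}^n$, and run-time is not an issue. For $u\in\{0,1\}^j$, let $X_u$ be the set of points with prefix $u$, and put
$$f_u(x)=f(u\,x_{j+1}\cdots x_n).$$
We call $C$ *projection-closed* if $f\in C$ implies $f_u\in C$ for all $u$. (Closure under fixing arbitrary variables is more than we need.)

Let $H\supseteq C$ be a hypothesis class. An *$H$-tree* is a decision tree that tests $x_1,x_2,\dots$ in this order and has functions from $H$ at its leaves. We say that $C$ has *certificates of size $c$* for $H$ if every $h\notin H$ has a set of at most $c$ points on which it agrees with no member of $C$.

If a deterministic learner with hypotheses from $H$ and reliable oracles always succeeds within $m$ queries, then $C$ has certificates of size $m$ [12, 14]. Indeed, answer its first $m$ queries according to $h\notin H$. It never receives YES, so no concept agrees with $h$ on all the points involved.

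For a nonempty $R\subseteq C$, let $h_R$ be the pointwise majority vote of $R$, with ties broken in favour of 1. The *weight* of a point $x$ is the fraction of the concepts in $R$ that disagree with $h_R$ at $x$.

**Lemma 1.** *Let $C$ be projection-closed with certificates of size $c$ for $H$. If every point of $X_u$ has weight less than $1/c$, then $h_R$ agrees on $X_u$ with a member of $H$.*

*Proof.* Let $h=h_R$. It suffices to show that $h_u\in H$. Otherwise, take a certificate for $h_u$ and overwrite the first $|u|$ bits of each of its points by $u$. The resulting points lie in $X_u$ and have total weight less than 1. Hence some $f\in R$ agrees with $h$ on all of them. Then $f_u\in C$ agrees with $h_u$ on the certificate, which is a contradiction. •

**Theorem 1.** *Let $C$ be projection-closed with certificates of size $c$ for $H$. There is a deterministic learner (with no bound on its run-time) that succeeds against every truthful SMQ-oracle after at most $c\ln|C|$ answered SMQs and at most $\log|C|+1$ EQs. Each hypothesis is an $H$-tree with at most $nk+1$ leaves. Against a $p$-fallible oracle with $p<1$, the expected number of SMQs is at most $c\ln|C|/(1-p)$.*

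*Proof.* Let $R$ be the set of concepts that are consistent with all answers and counterexamples so far. If some point of weight at least $1/c$ has not yet been queried, the learner queries it. Otherwise it issues EQ$(h_R)$.

An answer to an SMQ removes at least a fraction $1/c$ of $R$, whichever bit is returned. A counterexample removes at least half of $R$. Since $f_*$ stays in $R$, the two worst-case bounds follow. For a $p$-fallible oracle, the final counts satisfy $E[A]=(1-p)E[Q]$, which gives the last claim.

It remains to represent $h_R$ at the time of an EQ. Answered points have weight 0, so every point of weight at least $1/c$ is one of the $k$ refused points. Starting from $X$, split $X_u$ into $X_{u0}$ and $X_{u1}$ whenever $|u|<n$ and $X_u$ contains a refused point. There are at most $nk$ splits. On a leaf without a refused point, Lemma 1 applies. Every other leaf is a single point, where $h_R$ agrees with some member of $R\subseteq H$. •

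The size of the hypotheses cannot in general be bounded by a polynomial that is independent of $k$. Otherwise an oracle that refuses everything would turn Theorem 1 into a learner with polynomially many EQs, hypotheses of polynomial size and no membership queries. For DFAs this is ruled out by [2].

## 4 Recovering a Diagonal from Selected Answers

The learner of Theorem 1 asks only questions for which every answer is useful, but it needs the entire version space to find them. We now describe a situation in which useful questions can be found efficiently.

An unknown matrix $M\in\{0,1\}^{t\times t}$ is accessible through a selective oracle for its entries, and we want to know its diagonal. The oracle can easily afford to refuse the whole diagonal, so these entries must be inferred from others.

It is known that a low-rank matrix with bounded entries can be approximated from its entries on the edges of an expander [13, 7]. It is also known that expanders can be built greedily with a matrix exponential as a pessimistic estimator [18]. We show that the greedy construction can be given so many acceptable choices in each step that the oracle cannot refuse them all.

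We write $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\circ$ for the entrywise product, and $J$ for the all-ones $t\times t$ matrix. Throughout, $\alpha\le 1/2$ is the reciprocal of a positive integer.

### 4.1 Forcing an Expander

For a position $e=(i,j)\in\{1,\dots,t\}^2$, let $X_e$ be the symmetric $2t\times2t$ matrix with ones at $(i,t+j)$ and $(t+j,i)$ and zeros elsewhere. Let $\bar X$ be the average of the $t^2$ matrices $X_e$, and let $Z_e=X_e-\bar X$. Then $\|\bar X\|=1/t$ and $\|Z_e\|\le2$.

**Lemma 2.** *Let $D$ be a positive semidefinite $2t\times 2t$ matrix of trace 1. At least $\frac34\alpha^3t^2$ positions $e=(i,j)$ satisfy*
$$D_{i,i}\le\frac1{\alpha^2t},\qquad D_{t+j,t+j}\le\frac1{\alpha^2t},\qquad \langle D,Z_e\rangle\le\frac{8\alpha}{t}. \tag{1}$$

*Proof.* Call an index $h$ *heavy* if $D_{h,h}>1/(\alpha^2t)$. There are at most $\alpha^2t$ heavy indices. Call $(i,j)$ *light* if neither $i$ nor $t+j$ is heavy. At most a fraction $\alpha^2$ of the positions is not light.

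Put $y_e=t\langle D,X_e\rangle=2tD_{i,t+j}$ and $z_e=t\langle D,Z_e\rangle$. The average of the $z_e$ is zero, and $|z_e-y_e|\le t\|\bar X\|=1$. Positive semidefiniteness gives
$$|y_e|\le2t\sqrt{D_{i,i}D_{t+j,t+j}}.$$
By the Cauchy–Schwarz inequality, the sum of $\sqrt{D_{h,h}}$ is at most $\alpha\sqrt t$ over the heavy indices and at most $\sqrt t$ over any $t$ indices. Hence the sum of $|y_e|$ over the positions that are not light is at most $2\alpha t^2$. It follows that
$$\frac1{t^2}\sum_{e\text{ light}}z_e\le2\alpha+\alpha^2\le3\alpha .$$

Every light position has $z_e\ge-2/\alpha^2-1\ge-3/\alpha^2$. Let $\gamma t^2$ be the number of light positions with $z_e\le8\alpha$. These are exactly the positions satisfying (1). Using $\alpha\le 1/2$, we get
$$3\alpha\ \ge\ 8\alpha(1-\alpha^2-\gamma)-\frac{3\gamma}{\alpha^2}\ \ge\ 6\alpha-\frac{4\gamma}{\alpha^2}.$$
Thus $\gamma\ge\frac34\alpha^3$. •

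**Lemma 3.** *Let $N=t\lceil\log(2t)\rceil/\alpha^4$. Suppose that the oracle refuses fewer than $\alpha^3t^2/2$ positions. In deterministic time polynomial in $t$ and $1/\alpha$, and with at most $N$ answers, one can find answered positions $e_1,\dots,e_N$, not necessarily distinct, such that*
$$\Big\|\frac{t^2}{N}G-J\Big\|\le19\alpha t .$$
*Here $G_{i,j}$ is the number of occurrences of $(i,j)$ in the sequence.*

*Proof.* Let $\theta=\alpha^3$. Suppose that $e_1,\dots,e_\tau$ have been chosen. Put
$$T=Z_{e_1}+\dots+Z_{e_\tau},\qquad \Phi=\operatorname{tr}\exp(\theta T),\qquad D=\exp(\theta T)/\Phi .$$
Using a truncated Taylor series, compute the entries of $D$ with inverse-polynomial accuracy. This yields a list of positions that contains all those satisfying (1), and only positions with
$$D_{i,i}\le\frac2{\alpha^2t},\qquad D_{t+j,t+j}\le\frac2{\alpha^2t},\qquad\langle D,Z_e\rangle\le\frac{9\alpha}t .$$
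Go through the list, querying where necessary, until an answered position is met. By Lemma 2, this must happen. Take this position $e$ as $e_{\tau+1}$. The step has used at most one new answer.

Since $Z_e^2\preceq2X_e^2+2\bar X^2$, we have
$$\langle D,Z_e^2\rangle\le \frac{8}{\alpha^2t}+\frac2{t^2}\le\frac9{\alpha^2t}.$$
The Golden–Thompson inequality [6] states that $\operatorname{tr}\exp(K+L)\le\operatorname{tr}(\exp K\exp L)$ for symmetric $K,L$. Moreover, $\exp(\theta Z_e)\preceq I+\theta Z_e+\theta^2Z_e^2$ because $\|\theta Z_e\|\le1$. So the step multiplies $\Phi$ by at most
$$1+\theta\langle D,Z_e\rangle+\theta^2\langle D,Z_e^2\rangle\le1+\frac{18\alpha^4}t .$$

Initially $\Phi=2t$. After $N$ steps, therefore,
$$\Phi\le2t\exp(18\alpha^4N/t)\le\exp(19\alpha^4N/t),$$
and the largest eigenvalue of $T$ is at most $19\alpha N/t$. The matrix $T$ has zero diagonal blocks and the off-diagonal block $G-(N/t^2)J$. Its largest eigenvalue equals the spectral norm of this block. Multiplying by $t^2/N$ proves the claim. •

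### 4.2 Reading off the Diagonal

**Lemma 4.** *Let $M\in\{0,1\}^{t\times t}$ have rank at most $r$, where $r\ge 1$. Suppose that the oracle refuses fewer than $\alpha^3t^2/2$ positions and that its false answers lie in at most $\alpha^2t$ rows. There is a deterministic procedure* `diagonal`*, with run-time polynomial in $t$ and $1/\alpha$, that receives at most $t\lceil\log(2t)\rceil/\alpha^4$ answers and outputs the diagonal of $M$ with at most $320r^2\alpha t$ errors.*

*Proof.* Obtain $G$ from Lemma 3 and put $B=(t^2/N)G-J$. Let $Y_{i,j}$ be $(t^2/N)G_{i,j}$ times the answer received at $(i,j)$, and zero where $G_{i,j}=0$. If all answers were true, $Y$ would equal $M+B\circ M$.

We first bound $B\circ M$, assuming $M\neq0$ as we may. Among the square submatrices of $M$ of order $\operatorname{rank}M$, choose one whose determinant has maximal absolute value. By Cramer's rule, every column of $M$ is a linear combination of the columns through this submatrix, with coefficients in $[-1,1]$. Thus $M$ is a sum of at most $r$ matrices $ab^\top$ with $a,b\in[-1,1]^t$. Since $B\circ ab^\top=\operatorname{diag}(a)\,B\,\operatorname{diag}(b)$, we get
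$$\|B\circ M\|\le r\|B\|\le19r\alpha t .$$

Next we bound the effect of false answers. Entrywise, it is at most the restriction of $(t^2/N)G=B+J$ to the affected rows. Its norm is therefore at most $19\alpha t+\sqrt{\alpha^2t\cdot t}=20\alpha t$. Altogether,
$$\|Y-M\|\le39r\alpha t .$$

By an approximate singular value decomposition, compute a rational matrix $\hat M$ of rank at most $r$ for which $\|\hat M-Y\|$ is within $\alpha t$ of the minimum. Then $\|\hat M-M\|\le80r\alpha t$, and $\hat M-M$ has rank at most $2r$. The absolute values of the diagonal entries of a matrix sum to at most the sum of its singular values. Hence
$$\sum_i|\hat M_{i,i}-M_{i,i}|\le160r^2\alpha t .$$
Round each $\hat M_{i,i}$ to the nearer of 0 and 1. Every wrong bit contributes at least $1/2$ to the sum. •

## 5 Automata Learning Revisited

From now on the domain is $\Sigma^*$, and $n\ge 1$ bounds the length of the counterexamples received so far. Our main result is the following.

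**Theorem 2.** *There are a deterministic learner, AUTOMATA-LEARNER, and a polynomial $\pi$ with the following properties. The learner is given $\Sigma$ and $r\ge1$, and it stops only when it has received YES.*

1. *Let the target be computed by a DFA with at most $r$ states. Against every SMQ-oracle and at every moment of the run,*
$$A\le\pi(|\Sigma|,r,n)\cdot\big(1+\sqrt k+\ell\big)\cdot\log(2+k+\ell), \tag{2}$$
*and the elapsed time is bounded by a polynomial in $|\Sigma|,r,n,k,\ell$. All hypotheses are DFAs.*
2. *A variant of the learner achieves the same bounds for every target $f_*:\Sigma^*\to\{0,1\}$ of rank at most $r$. Its hypotheses are programs that can be evaluated in polynomial time.*

Before giving the proof, we spell out how many missing answers this allows.

**Corollary 1.** *In either part of Theorem 2, let all counterexamples have length at most $n$, and let $Q_0\geq 1$.*

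1. *Fix $0<\varepsilon\le1/2$. If $A\ge Q^{1/2+\varepsilon}$ and $\ell\le A^{1-\varepsilon}$ whenever $Q\ge Q_0$, then the learner succeeds in time polynomial in $|\Sigma|,r,n,Q_0$.*
2. *Let $\rho>0$. If the oracle is truthful and $A\ge\rho Q$ whenever $Q\ge Q_0$, then the learner succeeds in time polynomial in $|\Sigma|,r,n,Q_0,1/\rho$.*
3. *Against a $p$-fallible oracle with $p<1$, the learner succeeds in expected time polynomial in $|\Sigma|,r,n,1/(1-p)$.*

*Proof.* Since $k+\ell\le Q$, it suffices to bound $Q$.

In the first case, $Q\ge Q_0$ implies $Q\le A^2$ and $\sqrt Q\le A^{1/(1+2\varepsilon)}\le A^{1-\varepsilon}$. Then (2) gives $A^\varepsilon\le3\pi\log(2+A^2)$. This bounds $A$, and hence $Q$, by a polynomial in $\pi$.

In the second case, there is a $Q_1$, polynomial in $\pi$ and $1/\rho$, such that the right-hand side of (2) is at most $\rho Q/2$ for all $Q\ge Q_1$. Hence $Q<\max(Q_0,Q_1)$.

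In the third case, take $\rho=1-p$. By the Chernoff bound, the run reaches a value $Q\ge Q_1$ with probability at most $\exp(-\rho Q/8)$. Thus every fixed moment of the final value of $Q$ is polynomially bounded. •

**Corollary 2.** *With efficiently evaluable hypotheses and a given size bound, the conclusions of Theorem 2 and Corollary 1 hold for unambiguous finite automata, and for decision trees and disjoint DNF formulas over $\{0,1\}^n$.*

*Proof.* The function computed by an unambiguous automaton with $r$ states is its number of accepting paths, and so has rank at most $r$.

A term over $n$ variables, extended by 0 to strings of other lengths, is computed by a DFA with $n+2$ states. A sum of $s$ disjoint terms, and in particular a decision tree with $s$ leaves, therefore has rank at most $s(n+2)$. The learner answers queries of other lengths itself. It does no harm that the EQ-oracle compares the functions only on $\{0,1\}^n$: its counterexamples are genuine, and its YES means success. •

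The rest of this section proves Theorem 2. The plan is as follows. We run about $\sqrt k$ copies of a table-based learner, called *workers*. Each worker *owns* certain prefixes and suffixes. It asks only about strings that begin with one of its own prefixes and end with one of its own suffixes. Simultaneous questions of different workers then form the diagonal of a low-rank matrix in which no string occurs often, and Lemma 4 serves most of the workers correctly. The prefixes and suffixes are found with EQs alone, which cost no answers.

The tables follow Angluin [1] in the *DFA version* (part 1), and Beimel et al. [5] in the *linear version* (part 2). Counterexamples are processed by adding suffixes, as in [15]. Unlike in these algorithms, a table has neither an initial state nor accepting states.

For the time being, we treat $n$ as a known bound on the length of the counterexamples.

### 5.1 Tables and Witnesses

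A worker's *table* consists of finite sets $S,E\subseteq\Sigma^*$, both initially empty, and stored bits $L(s,e)$. A bit $L(s,e)$ is obtained by a *request* and is meant to equal $f_*(se)$. The worker is *sound* as long as all bits it has received are correct. We write $\mathrm{row}(s)=(L(s,e))_{e\in E}$.

A row is *new* if it differs from all rows of strings in $S$ (DFA version), or lies outside their linear span (linear version). Only strings with new rows will be added to $S$. So the rows of $S$ are distinct, or linearly independent, respectively. In both versions a sound worker has $|S|\le r$.

The table is *closed* if no string in $S\Sigma$ has a new row. A closed table determines, for each $a\in\Sigma$, an $S\times S$ matrix $M_a$ with
$$\mathrm{row}(sa)=\sum_{s'\in S}(M_a)_{s,s'}\,\mathrm{row}(s'). \tag{3}$$
In the linear version, $M_a$ is the unique solution of (3). In the DFA version, let $\delta(s,a)$ be the unique element of $S$ with the same row as $sa$, and let $M_a$ be the 0/1 matrix of this map. We extend $\delta$ to strings as usual, and put $M_w=M_{w_1}\cdots M_{w_{|w|}}$.

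A *witness* against a closed table is a string $u$ together with a set $W$ of pairs of strings, such that the following holds.

- *DFA version.* For every $s\in S$ there are $(w,v),(w',v)\in W$ with $\delta(s,w)=\delta(s,w')$ and $f_*(uwv)\ne f_*(uw'v)$.
- *Linear version.* All pairs in $W$ have the same second component $v$, and no linear form $\varphi$ on $S\times S$ matrices satisfies $\varphi(M_w)=f_*(uwv)$ for all $(w,v)\in W$.

If $S=\emptyset$, the first condition is vacuous, and the only linear form is zero. A witness is processed as follows, with missing bits requested as they are needed.

```
procedure update(u, W)
begin
  for each (w,v) ∈ W and each suffix y of w (including λ and w)
    do add yv to E od;
  while |S| ≤ r and some s ∈ {u} ∪ SΣ has a new row
    do add s to S od;
  if |S| > r then retire the worker fi
end
```

A worker that is not retired has a closed table again afterwards.

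**Lemma 5.** *If $(u,W)$ is a witness and the worker remains sound throughout* `update`$(u,W)$*, then $S$ grows.*

*Proof.* Suppose that $S$ does not grow. Then the table is closed for the enlarged set $E$. The matrices $M_a$ are unchanged, because the old columns already determine them. Since the row of $u$ is not new, we have $\mathrm{row}(u)=\sum_s\beta_s\,\mathrm{row}(s)$ for some row vector $\beta$. In the DFA version, $\beta$ is the unit vector of some $s_0\in S$.

Let $c(y)$ denote the column vector $(f_*(sy))_{s\in S}$. By soundness, (3) says that $c(ae)=M_a\,c(e)$ for all $e\in E$. Let $(w,v)\in W$. As $yv\in E$ for every suffix $y$ of $w$, induction gives $c(wv)=M_w\,c(v)$. Since $wv\in E$, we obtain
$$f_*(uwv)=\beta M_w\,c(v).$$
For fixed $v$, the right-hand side is a linear form in $M_w$. In the DFA version it equals $f_*(\delta(s_0,w)\,v)$. Either way, this contradicts the definition of a witness. •

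### 5.2 Finding Witnesses without Membership Queries

The learner maintains a finite prefix-closed set $U$ and a finite suffix-closed set $V$, both containing $\lambda$. They are shared by all workers and record the prefixes and suffixes that are already taken. Let
$$\partial U=U\Sigma\setminus U,\qquad\partial V=\Sigma V\setminus V .$$
A string has at most one prefix in $\partial U$ and at most one suffix in $\partial V$.

We call a string *long* if it has the form $uwv$ with $u\in\partial U$ and $v\in\partial V$. This decomposition is unique, and we call $u$ the *head* and $v$ the *tail*. All other strings are *short*.

Let $u'$ be the longest prefix of $x$ in $U$, and $v'$ its longest suffix in $V$. If $|x|\ge|u'|+|v'|+2$, then $x$ is long. Hence every short string lies in $U(\Sigma\cup\{\lambda\})V$, and there are at most $(|\Sigma|+1)|U||V|$ of them.

**Lemma 6.** *Consider a closed table with $|S|\le r$, not necessarily sound. Let all strings in $U\cup V$ and all counterexamples have length at most $n$. There is a deterministic procedure* `search`*, with run-time polynomial in $|\Sigma|,r,n,|U|,|V|$, that uses only EQs and either receives YES or returns a witness $(u,W)$ with these properties:*

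- *$|W|\le r^2+1$;*
- *$u$ is the head of a counterexample;*
- *for every $(w,v)\in W$, the string $uwv$ is a counterexample with tail $v$.*

*In the DFA version, all hypotheses are DFAs.*

*Proof.* The procedure keeps a sample $\Gamma$, initially empty, of the counterexamples it has received, together with their labels. Every hypothesis will be consistent with $\Gamma$. A short string is accepted if and only if it is a positive example in $\Gamma$. Thus each short string occurs as a counterexample at most once. It remains to treat long strings.

*DFA version.* Say that $s\in S$ is *refuted* for a head $u$ if $\Gamma$ contains long strings $uwv$ and $uw'v$ with the same tail, different labels and $\delta(s,w)=\delta(s,w')$. If some head $u$ occurs in $\Gamma$ and all of $S$ is refuted for it, return $u$ and the at most $2r\le r^2+1$ pairs involved.

Otherwise, for each head $u$ occurring in $\Gamma$, let $s_u$ be the first element of $S$, in a fixed order, that is not refuted. The hypothesis accepts a long string $uwv$ if and only if $\Gamma$ contains a positive example $uw'v$ with $\delta(s_u,w')=\delta(s_u,w)$.

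A further counterexample with head $u$ either refutes $s_u$, or has a pair $(v,\delta(s_u,w))$ that has not yet occurred with this head. So each head accounts for at most $1+r(r|\partial V|+1)$ counterexamples.

We check that the hypothesis has a small DFA. The automaton follows the prefix tree of $U$ until it has read a head $u$, and rejects if $u$ does not occur in $\Gamma$. Let $z$ be the input read after $u$. Write $z=z'y$, where $y$ is the longest suffix of $z$ that is a prefix of a string in $\partial V$. The state of the automaton is $(u,\delta(s_u,z'),y)$.

After a further letter $a$, the new $y$ is a suffix of $ya$, and the letters dropped from $ya$ are fed to $\delta$. So the transitions are well defined. If $z=wv$ with $v\in\partial V$, then $v$ is a suffix of $y$. The state therefore determines $v$ and $\delta(s_u,w)$, and hence acceptance. A product with the prefix tree of the positive short examples completes a DFA of polynomial size.

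*Linear version.* For every pair $(u,v)\in\partial U\times\partial V$, compute a linear form $\varphi_{u,v}$ such that $\varphi_{u,v}(M_w)=f_*(uwv)$ for all strings $uwv\in\Gamma$ with this head and tail. If no such form exists, return $u$ and the corresponding pairs. Otherwise the hypothesis accepts $uwv$ if and only if $\varphi_{u,v}(M_w)\ne0$.

A counterexample $uwv$ satisfies $\varphi_{u,v}(M_w)\ne f_*(uwv)$. So either $M_w$ lies outside the span of the earlier matrices for $(u,v)$, or the system becomes unsolvable. Each pair $(u,v)$ thus accounts for at most $r^2+1$ counterexamples. The entries of each $M_a$ are quotients of determinants of 0/1 matrices of order at most $r$, so all numbers have polynomial length. •

### 5.3 The Learner and Its Analysis

The following procedure has a parameter $\kappa\ge1$. It is designed to withstand $\kappa^2$ missing answers and $\kappa$ false ones. Put
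$$m=6|\Sigma|r^5n,\qquad\alpha=\frac1{640r^2m},\qquad t=\frac{2mn\kappa}{\alpha^2}.$$

```
procedure attempt(n, κ)
begin
  U ← {λ}; V ← {λ}; create t workers with empty tables;
  for round = 1, ..., r+1
  do for each worker that is not retired, in turn
     do call search with its table and the current U, V;
        if YES was received then stop fi;
        let (u,W) be the witness;
        add u to U and the tails in W to V;
        declare the worker the owner of these strings
     od;
     if round ≤ r
       then let these workers run update in lockstep fi
  od
end
```

Running in lockstep means the following. Each worker that has not finished its update proceeds to its next request. These requests $(s_1,e_1),\dots,(s_b,e_b)$ form a *batch*.

- If $b\le t/(2m)$, all of them receive the bit 0.
- Otherwise they receive the output of `diagonal`, with parameters $r$ and $\alpha$, for the $b\times b$ matrix
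$$M_{i,j}=f_*(s_ie_j).$$
An entry of this matrix is accessed by an SMQ at $s_ie_j$, or by looking up the stored reply.

AUTOMATA-LEARNER starts with the value 1 for both parameters and calls `attempt` repeatedly. If a counterexample is longer than the first parameter, the call is aborted, and this parameter is doubled until it is large enough. If $k$ exceeds $\kappa^2$, the call is aborted and $\kappa$ is doubled. If a call ends without YES, $\kappa$ is doubled as well. The counts $k$ and $\ell$ always refer to the whole run.

Theorem 2 now follows from seven observations. The first six concern a single call of `attempt`.

1. *Ownership is exclusive.* Heads lie in $\partial U$ and tails in $\partial V$. Adding them keeps $U$ prefix-closed and $V$ suffix-closed, and no prefix or suffix is handed out twice. Owned strings are nonempty and have length at most $n$. By induction, in every request $(s,e)$ the string $s$ begins with a prefix owned by the requesting worker, and $e$ ends with a suffix owned by it.

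2. *There are at most $m$ batches.* A worker performs at most $r$ updates. Each adds at most $(r^2+1)n$ strings to $E$, so $|E|\le2r^3n$. An update needs the rows of at most $1+r+|\Sigma|r\le3|\Sigma|r$ strings. So each of the $r$ rounds with updates has at most $6|\Sigma|r^4n$ batches.

3. *One string affects few entries of a batch.* Fix a string $z$. If $z=s_ie_j$, then the worker of request $i$ owns one of the at most $n$ nonempty prefixes of $z$ of length at most $n$. The requests of a batch come from different workers, so there are at most $n$ possible values of $i$. Likewise there are at most $n$ possible values of $j$. Thus a refused string accounts for at most $n^2$ refused positions, and a false answer affects at most $n$ rows.

4. *If $k\le\kappa^2$ and $\ell\le\kappa$, each batch returns at most $t/(2m)$ wrong bits.* This is clear for $b\le t/(2m)$. Otherwise $b>n\kappa/\alpha^2$. The number of refused positions is then at most
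$$n^2\kappa^2<\alpha^4b^2\le\alpha^3b^2/2,$$
and false answers affect at most $n\kappa<\alpha^2b$ rows. The matrix $M$ consists of rows and columns of the Hankel matrix of $f_*$, so its rank is at most $r$. By Lemma 4, the number of wrong bits is at most $320r^2\alpha b=b/(2m)\le t/(2m)$.

5. *If the call is not aborted and $\ell\le\kappa$ throughout, it receives YES.* Suppose that it does not. By observations 2 and 4, at most $t/2$ wrong bits are returned in total, so some worker stays sound. This worker always has $|S|\le r$ and is never retired. By Lemma 5, it has $|S|=r$ after $r$ rounds. In round $r+1$ it obtains another witness. An update with correct bits would then, again by Lemma 5, produce a sound table with $|S|>r$, which is impossible.

6. *The cost of a call is bounded, whatever the oracle does.* We have $|U|\le1+(r+1)t$ and $|V|\le1+(r+1)rt$. The bounds of Lemma 4 on time and on answers depend only on the number of refusals, and the call is aborted as soon as $k>\kappa^2$. Together with Lemma 6, this shows that the call takes time polynomial in $|\Sigma|,r,n,\kappa$. The number of answers it receives is at most
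$$m\,t\,\lceil\log(2t)\rceil/\alpha^4\le\pi_0(|\Sigma|,r,n)\cdot\kappa\log(2\kappa)$$
for a suitable polynomial $\pi_0$.

7. *The parameters stay small.* Let $n$ again denote the bound in the statement of the theorem. The first parameter never exceeds $2n$. By observation 5, $\kappa$ is doubled only when $k>\kappa^2$ or $\ell>\kappa$. Hence at every moment
$$\kappa\le\max\big(1,\,2\sqrt k,\,2\ell\big).$$
Each value of $\kappa$ is used in at most $1+\log(2n)$ calls, and these values form a geometric progression. Summing the bounds of observation 6 over all calls yields (2) and the bound on the elapsed time. •

## 6 Open Problems

Theorem 1 needs a number of answers that is independent of $k$, whereas Theorem 2 needs about $\sqrt k$. We do not know whether the exponent $1/2$ can be lowered for polynomial-time learners of DFAs. A natural attempt would replace the matrix of Section 4 by a tensor, which leads to the difficult problem of completing a tensor from very few entries.

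Section 4 uses both the order of the real numbers and the boundedness of the entries. It would be interesting to know whether Theorem 2 extends to weighted automata with arbitrary rational outputs, and what can be said over finite fields. Finally, it remains open how slowly the size of the hypotheses can grow with $k$.

## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.
2. Dana Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.
3. Dana Angluin, Mārtiņš Kriķis, Robert H. Sloan, and György Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning*, 28:211–255, 1997.
4. Dana Angluin and Donna K. Slonim. Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning*, 14:7–26, 1994.
5. Amos Beimel, Francesco Bergadano, Nader H. Bshouty, Eyal Kushilevitz, and Stefano Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.
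6. Rajendra Bhatia. *Matrix Analysis*. Springer Verlag, 1997.
7. Srinadh Bhojanapalli and Prateek Jain. Universal matrix completion. In *Proceedings of the 31st International Conference on Machine Learning*, 2014.
8. Laurence Bisht, Nader H. Bshouty, and Lawrance Khoury. Learning with errors in answers to membership queries. *Journal of Computer and System Sciences*, 74(1):2–15, 2008.
9. Nader H. Bshouty and Nadav Eiron. Learning monotone DNF from a teacher that almost does not answer membership queries. In *Proceedings of the 14th Annual Conference on Computational Learning Theory*, pages 546–557, 2001.
10. Nader H. Bshouty and Avi Owshanko. Learning regular sets with an incomplete membership oracle. In *Proceedings of the 14th Annual Conference on Computational Learning Theory*, pages 574–588, 2001.
11. Vitaly Feldman and Shrenik Shah. Separating models of learning with faulty teachers. *Theoretical Computer Science*, 410(19):1903–1912, 2009.
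12. Tibor Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of the 8th Annual Conference on Computational Learning Theory*, pages 108–117, 1995.
13. Eyal Heiman, Gideon Schechtman, and Adi Shraibman. Deterministic algorithms for matrix completion. *Random Structures and Algorithms*, 45(2):306–317, 2014.
14. Lisa Hellerstein, Krishnan Pillaipakkamnatt, Vijay Raghavan, and Dawn Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.
15. Oded Maler and Amir Pnueli. On the learnability of infinitary regular sets. *Information and Computation*, 118(2):316–326, 1995.
16. Dana Ron and Ronitt Rubinfeld. Learning fallible deterministic finite automata. *Machine Learning*, 18:149–185, 1995.
17. Hans Ulrich Simon. How many missing answers can be tolerated by query learners? In *Proceedings of the 19th Annual Symposium on Theoretical Aspects of Computer Science*, 2002.
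18. Avi Wigderson and David Xiao. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory of Computing*, 4:53–76, 2008.
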